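# Speed Limits for Nonparametric Adaptive Learning with Linear Feedback

Claude

*Autonomous unpublished manuscript*

Chen and White (1998) gave conditions under which nonparametric learners reach a rational expectations equilibrium (REE), and asked how fast they do so. We find the best possible speed when current beliefs affect prices through an unknown linear operator satisfying boundedness and identification conditions. Signals are i.i.d. uniform in $k$ dimensions, shocks are Gaussian, and the REE has smoothness $s>k/2$. The minimax time-averaged squared error of beliefs has Stone's order $n^{-2s/(2s+k)}$ under strong monotonicity, but only the *square root* of that order under uniform E-stability. If feedback preserves some smoothness, E-stability restores Stone's rate, while the rate without stability is $n^{-s/(s+k)}$. *Journal of Economic Literature* Classification Numbers: C14, C62, D83.

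## 1. INTRODUCTION

Economists usually judge an REE to be learnable if it is E-stable, that is, stable for the differential equation describing the average revision of beliefs [9]. Chen and White [4] carried this approach to agents who estimate an unknown function. They obtained convergence in norm under either of two hypotheses on the average revision: a uniformly convex Lyapunov function (their Corollary 2.5(ii)) or uniform monotonicity (their Corollary 2.6(ii)). They listed the speed of learning among the open questions.

Does it matter which hypothesis holds? In finite dimensions it matters little. Feedback can slow least squares learning [11], but a larger gain constant restores the usual rate [2]. One might therefore expect that a well-designed rule learns any E-stable REE as fast as a statistician estimates a regression function. For smoothness $s$ in $k$ variables, this means squared error of order $n^{-2s/(2s+k)}$ [15].

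We show that this is false. We construct uniformly E-stable linear economies in which *no* learning rule achieves a time-averaged mean squared error of smaller order than $n^{-s/(2s+k)}$. The economy can be drawn once, before learning starts, and the bound then holds along almost every path up to a logarithm. The orthogonal-series Robbins–Monro procedure does much worse there: it converges at best logarithmically in mean square.

We then determine the minimax rate under each combination of monotonicity, stability, and preservation of smoothness. Three exponents occur. All results concern linear feedback from current beliefs, i.i.d. uniform signals, Gaussian shocks, and $s>k/2$, under the boundedness and identification conditions of Section 2. The loss is charged on the beliefs that agents act upon.

The idea of the example is that feedback can turn a smooth error in beliefs into a forecast error that oscillates too quickly to be told from noise. Agents can then learn about their mistake only from the dispersion of their forecast errors.

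Rates for particular Hilbert-valued procedures are given in [5]. The closest lower bounds are those of [12] and [14]. Mou, Pananjady, and Wainwright [12] find the optimal approximation factor for projected linear fixed point equations observed through i.i.d. samples. Like them, we hide part of an operator by a birthday argument. Here, however, the data respond to the learner, and the exponent of the rate changes. Shamir [14] proves that average regret in $d$-dimensional quadratic bandit problems has order $d/\sqrt n$. We use his observation that low regret confines a learner to small, uninformative experiments. What is new is that a stable root-finding problem, whose residual is observed without bias, can be this hard. Our bound for unstable economies is related to the cost of solving linear systems without the transpose [8, 10] and to the orthogonal vector problem of [6]. Those papers count exact matrix–vector products or memory, whereas we have noisy scalar observations.

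Section 2 gives the model, the example, and the optimal rates. Section 3 describes rules that attain them. Section 4 treats two cobweb markets, and Section 5 summarizes. Appendix A collects definitions and standard facts, and the proofs are in Appendix B.

## 2. ECONOMIES AND THE SPEED OF LEARNING

### 2.1. *The Basic Model*

Let $\mathbb H$ be $L_2([-1,1]^k)$ under the uniform distribution. Let $\{\phi_j\}$ be the trigonometric basis, ordered by degree as in Appendix A. Let $P_d$ be the orthogonal projection onto $\mathbb H_d=\mathrm{span}(\phi_1,\dots,\phi_d)$, with $P_0=0$. Fix $s>k/2$, put $\alpha=s/k$, and define the Besov ball

$$\Theta=\{\theta:\|\theta-P_d\theta\|\le(d+1)^{-\alpha}\text{ for all }d\ge0\}.$$

An *economy* consists of an REE $\theta^*$ and a linear feedback operator $T$ on $\mathbb H$, both unknown to agents. When agents use the forecast function $\theta_t$, the price is

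$$p_t=\theta^*(X_t)+[T(\theta_t-\theta^*)](X_t)+u_t. \tag{2.1}$$

With $A=I-T$, the forecast error is

$$y_t=p_t-\theta_t(X_t)=[A(\theta^*-\theta_t)](X_t)+u_t.$$

Thus the population moment mapping of [4] is $\bar M(\theta)=A(\theta^*-\theta)$.

A *learning rule* chooses $\theta_t\in\mathbb H$ as any measurable function of $(X_i,p_i)_{i<t}$ and an independent random seed. Its loss is

$$R_n=n^{-1}\sum_{t=1}^n\|\theta_t-\theta^*\|^2 .$$

Fix $L\ge L_0$, where $L_0$ is a sufficiently large constant depending on $k$ and $s$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k,s,L$. The first three assumptions are maintained throughout.

*Assumption* A.1. The $X_t$ are uniform on $[-1,1]^k$, the $u_t$ are $N(0,1)$, and all are independent.

*Assumption* A.2. $\theta^*\in\Theta$, $\|A\|\le L$, and $\|A\theta\|_\infty\le L$ for $\theta\in\Theta$.

*Assumption* A.3 (identification). $\|A\theta\|\ge\|\theta\|/L$ for all $\theta$.

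The REE is then unique, and $\|\theta_t-\theta^*\|^2$ is within constant factors of the excess mean squared forecast error. The remaining assumptions are the ones we compare.

*Assumption* A.4 (uniform E-stability). $\|e^{-\tau A}\|\le Le^{-\tau/L}$ for $\tau\ge0$.

*Assumption* A.4′ (strong monotonicity). $\langle A\theta,\theta\rangle\ge\|\theta\|^2/L$ for all $\theta$.

*Assumption* A.5 (preservation of smoothness). $\|(I-P_{md})AP_d\|\le Lm^{-1/L}$ for all integers $m,d\ge1$.

A.4 and A.4′ are linear, quantitative counterparts of Assumptions B.9″ and B.11 of [4], and A.4′ implies A.4. A.5 holds for large $L$ if $T$ is bounded on a periodic Sobolev space of some positive order, however small.

### 2.2. *A Stable Economy in Which Learning Is Slow*

Let $\psi_1,\psi_2,\dots$ list, in order, those $\phi_i$ that are even in $x_1$. Choose a sign $\varepsilon_{j,I}$ for each $j\ge1$ and each dyadic interval $I\subset[0,1]$ of length $2^{-j}$. Put $w_j(x)=\varepsilon_{j,I}\,\mathrm{sgn}(x_1)$ if $|x_1|$ is in the left half of $I$, and $w_j(x)=-\varepsilon_{j,I}\,\mathrm{sgn}(x_1)$ if it is in the right half. These are binary digits scrambled as in [13]. Together the $\psi_j$ and $w_j$ are orthonormal.

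For further signs $\sigma_j$ and a small constant $c_0=c_0(k,s)$, set

$$\theta^*=c_0\sum_j\sigma_jj^{-\alpha-1/2}\psi_j,\qquad T\theta=\sum_j\langle\psi_j+w_j,\theta\rangle(\psi_j-w_j). \tag{2.2}$$

**THEOREM 2.1.** (i) *For every choice of signs, the economy* (2.2) *satisfies* A.2–A.4. *Moreover $T^2=0$, $\|T\|=2$, and $\langle A\theta,\theta\rangle\ge0$ for all $\theta$.*

(ii) *Assume* A.1, *and draw all signs independently and uniformly before date* 1. *For every learning rule, every $n$, and every $\eta\in(0,1]$,*

$$\mathbb P\big[R_n\le c\,\eta^{2s/(2s+k)}\,n^{-s/(2s+k)}\big]\le C\big(\eta+n^{-k/(4s+2k)}\big).$$

(iii) *In the setting of* (ii), *every learning rule satisfies, almost surely,*

$$\limsup_n\, n^{s/(2s+k)}R_n>0\qquad\text{and}\qquad n^{s/(2s+k)}(\log n)R_n\to\infty .$$

Next consider the orthogonal-series Robbins–Monro procedure

$$\theta_{t+1}=\theta_t+a_ty_t\sum_{j\le d_t}\phi_j(X_t)\phi_j,\qquad\theta_1=0, \tag{2.3}$$

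with bounded nonrandom gains $a_t$ and nonrandom dimensions $d_t\le t$.

**PROPOSITION 2.2.** *Assume* A.1. *In every economy* (2.2), *the mean squared error $E\|\theta_n-\theta^*\|^2$ of* (2.3) *is either unbounded or at least $c(\log n)^{-2s/k}$ for all large $n$.*

*Remark* 2.3. (a) The example is very stable. Since $T^2=0$, two iterations of the map from perceived to actual price functions reach the REE from any belief. The uniformly convex function $V(\theta)=\|\theta-\theta^*\|^2+\|T(\theta-\theta^*)\|^2$ satisfies $\langle V',\bar M\rangle\le-V$. The weak monotonicity condition B.10(b) of [4] also holds.

(b) The value $\|T\|=2$ is critical. Suppose $T^2=0$, and split $\theta$ into $\theta'\in\ker T$ and $\theta''\perp\ker T$. Then $\langle T\theta,\theta\rangle=\langle T\theta'',\theta'\rangle\le\|T\|\|\theta\|^2/2$. Any bound on $\|T\|$ below 2 therefore gives strong monotonicity, and hence Stone's rate by the next theorem.

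### 2.3. *Optimal Rates*

**THEOREM 2.4.** *Let $s>k/2$ and $L\ge L_0$. Consider all economies satisfying* A.1–A.3 *and the assumptions of one cell of the table. For all large $n$,*

$$cn^{-r}\le\inf_{\rm rules}\ \sup_{\rm economies}E R_n\le Cn^{-r},$$

*where $r$ is as follows.*

| | A.5 assumed | A.5 not assumed |
|---|---|---|
| A.4′ (strong monotonicity) | $2s/(2s+k)$ | $2s/(2s+k)$ |
| A.4 (E-stability) | $2s/(2s+k)$ | $s/(2s+k)$ |
| Neither assumed | $s/(s+k)$ | $s/(2s+k)$ |

*Remark* 2.5. Without A.5, knowing that the REE is E-stable does not improve the optimal rate at all. With A.5, it is worth exactly as much as halving the number of signals.

## 3. ALGORITHMS THAT ATTAIN THE BOUNDS

The rules below use $k,s,L$ but not the horizon. Time is divided into epochs indexed by $d=1,2,4,\dots$. Each epoch has $\ell$ steps, and each step uses one or two batches of $N=\lceil d^\beta\rceil$ dates. Agents keep a running estimate $\bar\theta$, initially zero. Let $\Pi_d$ be the metric projection onto the closed convex set $\Theta\cap\mathbb H_d$.

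In a *moment batch* agents use $\theta_t=\bar\theta$ and compute

$$\hat M_D=N^{-1}\sum_ty_t\sum_{j\le D}\phi_j(X_t)\phi_j .$$

In an *experimental batch* they use $\theta_t=\bar\theta+\delta\zeta_t$. Here $\delta=d^{-\alpha-1/2}$, and $\zeta_t=\sum_{j\le d}\pm\phi_j$ has fresh independent uniform signs at each date.

In the first three rules a step replaces $\bar\theta$ by $\Pi_d(\bar\theta+\gamma G)$.

*Rule* I ($\beta=2\alpha+1$). Take $G=\hat M_d$.

*Rule* II ($\beta=2\alpha+2$). Compute $\hat M_{md}$. Then run an experimental batch and take $G=-(\delta N)^{-1}\sum_t\zeta_ty_t\hat M_{md}(X_t)$.

*Rule* III ($\beta=4\alpha+2$). Run an experimental batch and take $G=-(2\delta N)^{-1}\sum_t\zeta_ty_t^2$.

The last rule repeatedly enlarges the sieve and then prunes it.

*Rule* IV ($\beta=2\alpha+1$). At step $i=1,\dots,\ell$, add $\gamma\hat M_{m^id}$ to $\bar\theta$. Apply $\Pi_d$ at the end of the epoch.

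Rule I is a batched Robbins–Monro procedure. Rule II estimates the residual before the gradient, as in [16]. Rule III applies the one-point gradient method of bandit optimization [1, 14] to squared forecast errors.

**THEOREM 3.1.** *Assume* A.1–A.3. *Assume also* A.4′ *for Rule* I, A.5 *for Rule* II, *and both* A.4 *and* A.5 *for Rule* IV. *For each of the four rules there are $\gamma,\ell,m$, depending only on $k,s,L$, such that*

$$E\|\theta_t-\theta^*\|^2\le Ct^{-2\alpha/\beta}\qquad\text{for all }t.$$

## 4. APPLICATIONS

**EXAMPLE 4.1.** A Market with One Good.

In the version of the Bray–Savin model [3] studied in [4],

$$p_t=a_2^{-1}[a_1-\bar f(X_t)-\theta_t(X_t)]+u_t,\qquad a_2>0.$$

Here $A=(1+1/a_2)I$ is strongly monotone. If A.1 holds and the REE belongs to $\Theta$, Rule I attains Stone's rate.

**EXAMPLE 4.2.** A Market with Two Goods.

In (2.2) the price depends on the entire forecast function. With two goods, learning can be slow even when prices depend only on the forecast made for the current signal. Let prices and forecasts take values in $\mathbb R^2$, and let

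$$p_t=\theta^*(X_t)+W(X_t)[\theta_t(X_t)-\theta^*(X_t)]+u_t,\qquad W(x)=\begin{pmatrix}1&w(x)\\-w(x)&-1\end{pmatrix}.$$

The cross effect $w$ is an unknown measurable function with values $\pm1$. Since $W(x)^2=0$, the REE is E-stable at every $x$, uniformly. Define $R_n$ by summing over both goods.

**PROPOSITION 4.1.** *Assume* A.1 *with $u_t\sim N(0,I_2)$. For all large $n$ and every rule, there are a function $w$ and an REE $\theta^*=(f,0)$ with $f\in\Theta$ such that $ER_n\ge cn^{-2s/(4s+k)}$.*

The exponent stays below $1/2$ however large $s$ is, whereas Stone's exponent tends to one. We do not claim a matching upper bound for this example.

## 5. SUMMARY

The two routes to norm convergence in [4] have different statistical content. In the linear economies studied here, strong monotonicity permits learning at the regression rate. E-stability guarantees only the square root of that rate, whatever rule agents use, unless feedback is further restricted. Preservation of a small amount of smoothness is a sufficient restriction.

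The lower bounds carry over to any larger class of economies. The upper bounds do not cover the nonlinear feedback and lagged endogenous states allowed in [4]. Our shocks are Gaussian, while those in the examples of [4] are bounded. Finally, our lower bound with exponent $s/(s+k)$ uses operators $A$ that are not onto, and we have not determined whether it persists when $A$ must be invertible.

## APPENDIX A: DEFINITIONS AND STANDARD FACTS

The $\phi_j$ are products, over the $k$ coordinates, of the functions $1$, $\sqrt2\cos(\pi\nu x_i)$, and $\sqrt2\sin(\pi\nu x_i)$, $\nu\ge1$. They are ordered by their largest frequency, the *degree*. Thus $\phi_1=\psi_1=1$ and $|\phi_j|\le2^{k/2}$. Counting functions by degree gives $\psi_j\in\mathbb H_{3^kj}$. Since $X_t$ is independent of $\theta_t$, the choice of jointly measurable versions in (2.1) is immaterial.

We have $P_d\Theta\subset\Theta$. Because $\alpha>1/2$, the Cauchy–Schwarz inequality on dyadic blocks gives

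$$\sum_j|\langle\phi_j,\theta\rangle|\le C\qquad(\theta\in\Theta). \tag{a.1}$$

If $f$ is constant on the cells of a product grid with at most $2b$ equal intervals on each axis, then

$$\|(I-P_N)f\|^2\le CbN^{-1/k}\|f\|^2. \tag{a.2}$$

Indeed, a periodic translation by $h$ along an axis changes $f$ by at most $Cb|h|\|f\|^2$ in squared norm. Average over $|h|\le1/\nu$ and use Parseval's identity. The squared norm carried by degrees at least $\nu$ is then at most $Cb\|f\|^2/\nu$, which gives (a.2).

We write KL for Kullback–Leibler divergence and TV for total variation distance. We use the chain rule and data processing for KL, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use three Gaussian facts.

1. In a linear regression with prior $N(0,I)$, standard normal errors, and adaptively chosen regressors $v_t$, the posterior is normal with covariance $(I+\sum v_tv_t')^{-1}$.
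2. If $z\sim N(0,I_d)$, then $d/2\le|z|^2\le2d$ with probability at least $1-2e^{-d/16}$.
3. If $d'\le D$, all singular values of a $D\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+x$ of $\sqrt D$ with probability at least $1-2e^{-x^2/2}$ [7, Theorem II.13].

## APPENDIX B: MATHEMATICAL PROOFS

**LEMMA B.1.** *For $\mu$ in $\mathbb R$ or $\mathbb R^2$, let $F_\mu$ be the law of $\varepsilon\mu+u$, where $\varepsilon$ is a uniform sign and $u$ is an independent standard normal vector. Then*

$$\mathrm{KL}(F_\mu\|F_\nu)\le4|\mu-\nu|^2(|\mu|+|\nu|)^2.$$

*Proof.* Put $\Delta=|\mu-\nu|$ and $S=|\mu|+|\nu|$. Revealing $\varepsilon$ gives the bound $\Delta^2/2$, so assume $S\le1$. Let

$$g(y)=\log\cosh(\mu'y)-\log\cosh(\nu'y),\qquad\Psi(a)=Eg(a+u).$$

The density of $F_\mu$ relative to $F_0$ is $e^{-|\mu|^2/2}\cosh(\mu'y)$. Hence the sum of the divergences in the two directions equals $\Psi(\mu)-\Psi(\nu)$.

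The Hessian of $g$ is $\mu\mu'\,\mathrm{sech}^2(\mu'y)-\nu\nu'\,\mathrm{sech}^2(\nu'y)$. Its norm is at most $\Delta S(1+|y|)$, because $\mathrm{sech}^2$ is 1-Lipschitz and bounded by one. Thus $\|\nabla^2\Psi(a)\|\le4\Delta S$ for $|a|\le S$. Since $\Psi$ is even, $\nabla\Psi(0)=0$. Therefore $|\nabla\Psi|\le4\Delta S^2$ on this ball, and the claim follows. ∎

The next lemma is a second-moment form of Assouad's lemma (see [17]).

**LEMMA B.2.** *Let $\sigma$ be uniform on $\{\pm1\}^d$, and let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ reversed. Suppose the data have law $Q_\sigma$, where $d^{-1}\sum_j\mathrm{KL}(Q_\sigma\|Q_{\sigma^{(j)}})\le\kappa$ for every $\sigma$. Then any estimator $\hat\sigma\in\{\pm1\}^d$ makes at most $d/4$ errors with probability at most $4(\sqrt\kappa+1/d)$.*

*Proof.* For $i\ne j$, pairing $\sigma$ with $\sigma^{(j)}$ gives

$$E[\sigma_i\hat\sigma_i\sigma_j\hat\sigma_j]\le E\,\mathrm{TV}(Q_\sigma,Q_{\sigma^{(j)}}).$$

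By the Pinsker and Jensen inequalities, $U=d^{-1}\sum\sigma_j\hat\sigma_j$ satisfies $EU^2\le1/d+\sqrt\kappa$. The event in question is $\{U\ge1/2\}$. ∎

In each application, $d$ coefficients of $\theta^*$ have signs $\sigma_j$ and magnitudes at least some $\delta$. We take $\hat\sigma$ to be the signs of the corresponding coefficients of $n^{-1}\sum\theta_t$. By convexity,

$$R_n\le d\delta^2/4\quad\Longrightarrow\quad\hat\sigma\text{ makes at most }d/4\text{ errors}. \tag{b.1}$$

*Proof of Theorem* 2.1. (i) The functions $(\psi_j\pm w_j)/\sqrt2$ are orthonormal, so $T^2=0$ and $\|T\|=2$. Hence $\|A\|\le3$, $A^{-1}=I+T$, and $e^{-\tau A}=e^{-\tau}(I+\tau T)$. This gives A.3 and A.4. Also

$$\langle T\theta,\theta\rangle=\sum_j(\langle\psi_j,\theta\rangle^2-\langle w_j,\theta\rangle^2)\le\|\theta\|^2.$$

Since $\psi_j\in\mathbb H_{3^kj}$, we have $\theta^*\in\Theta$ for small $c_0$.

It remains to check the uniform bound in A.2. For $\theta\in\mathbb H_d$ we have $|\partial\theta/\partial x_1|\le Cd^2\|\theta\|$. Since $w_j$ has mean zero on each interval $\pm I$ of length $2^{-j}$,

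$$|\langle w_j,\theta\rangle|\le C2^{-j}d^2\|\theta\|\qquad(\theta\in\mathbb H_d). \tag{b.2}$$

For $\theta\in\Theta$ this gives $|\langle w_j,\theta\rangle|\le C2^{-j}d^2+d^{-\alpha}$ for every $d$. The choice $d=\lceil2^{j/4}\rceil$ makes the bound summable in $j$. With (a.1), we obtain $\|A\theta\|_\infty\le C$.

(ii) Fix $d$ and put $J=\{d+1,\dots,2d\}$. Write

$$\delta_j=c_0j^{-\alpha-1/2},\qquad\rho^2=\sum_{j\in J}\delta_j^2\le1,\qquad v_{tj}=\langle\psi_j,\theta_t\rangle,\qquad q_{tj}=\langle w_j,\theta_t\rangle .$$

Then (2.1) reads

$$p_t=\Big[\sum_jv_{tj}\psi_j+\sum_j(\sigma_j\delta_j-v_{tj})w_j+\sum_jq_{tj}(\psi_j-w_j)\Big](X_t)+u_t. \tag{b.3}$$

The middle series converges almost everywhere, because the $w_j$ are martingale differences.

We bound the probability that $R_n\le d\delta_{2d}^2/4$. On this event,

$$\max_{t\le n}\|\theta_t\|^2\le4n,\qquad\sum_{t\le n}\sum_{j\in J}v_{tj}^2\le4n\rho^2. \tag{b.4}$$

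Modify the rule so that it plays zero from the first date at which it would violate (b.4). Nothing changes on the event, so we may assume that (b.4) always holds. We now make two changes to the law of the data.

*First,* let $\mathbb P'$ be the joint law of signs, seed, and data when the terms containing $q_{tj}$, $j>d$, are deleted from (b.3). Given the signs, seed, past data, and $X_t$, the price is normal with unit variance under both laws. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\sum_{t\le n}\sum_{j>d}E'q_{tj}^2.$$

Write $w_j=2^{-j/2}\sum_I\varepsilon_{j,I}h_{j,I}$, with nonrandom orthonormal functions $h_{j,I}$. Under $\mathbb P'$, and for $j>d$, the belief $\theta_t$ depends on $\varepsilon_{j,I}$ only if $I$ contains some $|X_{i,1}|$ with $i<t$. There are at most $n$ such intervals, and they contribute at most $2^{-j/2}\sqrt n\|\theta_t\|$ to $|q_{tj}|$. The other signs remain conditionally independent and uniform. Thus $E'q_{tj}^2\le2^{-j}(n+1)4n$, and

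$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le8n^32^{-d}.$$

*Second,* obtain $\mathbb P''$ from $\mathbb P'$ by replacing all $w_j(X_t)$, $j>d$, with fresh independent uniform signs. Conditionally on the signals, this changes nothing unless two of the $|X_{t,1}|$ share a dyadic interval of length $2^{-d}$. So the joint laws of $\sigma$, the seed, and the data differ by at most $n^22^{-d}$ in total variation.

Under $\mathbb P''$, condition on the $\varepsilon_{j,I}$ with $j\le d$ and on the $\sigma_j$ with $j\notin J$. Fix $j\in J$. Given the past and $X_t$, the price is $(\sigma_j\delta_j-v_{tj})\varepsilon+u_t$ plus an independent term whose law does not involve $\sigma_j$. By Lemma B.1 and data processing, reversing $\sigma_j$ produces a conditional divergence of at most $C\delta_j^2(\delta_j^2+v_{tj}^2)$.

Sum over $t$ and $j$ using (b.4). Lemma B.2 then applies with

$$\kappa=Cd^{-1}d^{-2\alpha-1}n\rho^2\le Cnd^{-4\alpha-2}.$$

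By (b.1) and the two comparisons of laws,

$$\mathbb P[R_n\le cd^{-2\alpha}]\le C\big(\sqrt n\,d^{-2\alpha-1}+d^{-1}+n^22^{-d/2}\big).$$

Take $d=\lceil(\sqrt n/\eta)^{1/(2\alpha+1)}\rceil$. Then $n\le d^{4\alpha+2}$, so the last term is at most $C/d$. This proves (ii).

(iii) By (ii) and Fatou's lemma, the probability that $n^{s/(2s+k)}R_n\to0$ is at most $C\eta$ for every $\eta$. It is therefore zero.

For the second claim, fix $K$ and apply (ii) with $n=2^i$ and $\eta=(K/i)^{(2s+k)/(2s)}$, $i\ge K$. The resulting probabilities are summable. By the Borel–Cantelli lemma and the monotonicity of $nR_n$, we have $\liminf n^{s/(2s+k)}(\log n)R_n\ge cK$ almost surely. Let $K\to\infty$. ∎

*Proof of Proposition* 2.2. The mean $\mu_t=E\theta_t$ lies in $\mathbb H_t$ and satisfies

$$\mu_{t+1}=\mu_t+a_tP_{d_t}A(\theta^*-\mu_t).$$

Suppose the mean squared error is bounded, so that $\mu_t$ is bounded. From (2.2), $\langle\psi_j,A\theta\rangle=-\langle w_j,\theta\rangle$ and $\langle w_j,\theta^*\rangle=0$. Hence (b.2) gives $|\langle\psi_j,\mu_n\rangle|\le B2^{-j}n^3$, with $B$ independent of $j$ and $n$.

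For large $n$ and $j\ge4\log_2n$, this is at most $\delta_j/2$. Therefore

$$E\|\theta_n-\theta^*\|^2\ge\|\mu_n-\theta^*\|^2\ge\sum_{j\ge4\log_2n}\delta_j^2/4\ge c(\log n)^{-2\alpha}.\qquad∎$$

The next lemma supplies the lower bound for unstable economies that preserve smoothness.

**LEMMA B.3.** *Let $16d\le D\le Kd$. Let $z\sim N(0,I_d)$ and $\nu=z/|z|$. Given $z$, let $g_1,\dots,g_D$ be independent standard normal vectors in $z^\perp$. A learner adaptively chooses $v_t\in\mathbb R^d$, subject to $\sum_{t\le n}|v_t|^2\le\epsilon d^2$. After choosing $v_t$, the learner observes a fresh uniform index $i_t\in\{1,\dots,D\}$, a fresh uniform sign $\chi_t$, and*

$$Y_t=z'v_t/\sqrt d+\chi_tg_{i_t}'v_t+u_t,$$

*where the $u_t$ are independent $N(0,1)$. There is $\epsilon=\epsilon(K)>0$ such that every unit vector $\hat v$ computed from the data satisfies $\mathbb P[(\nu'\hat v)^2\ge1/2]\to0$ as $d\to\infty$, uniformly in $n$ and in the learner.*

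*Proof.* Let $Q$ be the law obtained when the $g_i$ are instead $N(0,I_d)$ and independent of $z$. Put

$$M_{i,t}=I-\Big(I+\sum_{t'\le t:\ i_{t'}=i}v_{t'}v_{t'}'\Big)^{-1},\qquad\eta=\frac1{128K},\qquad\epsilon=\frac\eta{64}.$$

Let $\mathcal E$ be the event that $\nu'M\nu>\eta$ for at least one matrix $M$ among $M_{1,n},\dots,M_{D,n},\hat v\hat v'$. It suffices to show that $\mathbb P(\mathcal E)\to0$.

*Step* 1: $Q(\mathcal E)\le CDe^{-\eta d/64}$. Each such $M$ is determined by the data and satisfies $0\le M\le I$. The rank-one update formula gives

$$\mathrm{tr}\,M_{i,n}\le\sum_t1(i_t=i)\min(1,|v_t|^2).$$

Given the past, the exponential of the $t$th summand has mean at most $\exp(2|v_t|^2/D)$. The constraint on the $v_t$ and a supermartingale argument give $E_Qe^{\mathrm{tr}M}\le Ce^{\epsilon d}$. This bound also holds for $M=\hat v\hat v'$.

Under $Q$, given the data and all the $g_i$, we have $z\sim N(\mu,\Sigma)$ with $\Sigma=(I+\sum v_tv_t'/d)^{-1}$. In particular, $\mathrm{tr}(I-\Sigma)\le\epsilon d$. The conditional mean of $e^{|z|^2/4}$ is

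$$\det(I-\Sigma/2)^{-1/2}\exp\{\mu'(I-\Sigma/2)^{-1}\mu/4\}\ge2^{d/2}e^{-\epsilon d/2}e^{|\mu|^2/4}.$$

Its unconditional mean is $2^{d/2}$. Hence $E_Qe^{|\mu|^2/4}\le e^{\epsilon d/2}$.

The conditional mean of $\exp\{(z-\mu)'M(z-\mu)/4\}$ is at most $e^{\mathrm{tr}M/2}$. Since $z'Mz\le2|\mu|^2+2(z-\mu)'M(z-\mu)$, the Cauchy–Schwarz inequality gives $E_Qe^{z'Mz/16}\le Ce^{\epsilon d}$. Therefore

$$Q[z'Mz>\eta d/2]\le Ce^{-\eta d/64}.$$

A union bound, together with the bound on $Q[|z|^2<d/2]$, completes the step.

*Step* 2: $\mathbb P(\mathcal E)^2\le(1-\eta^2)^{-D/2}Q(\mathcal E)$. Condition on $z$, the learner's seed, and all $(i_t,\chi_t)$. These have the same law under $\mathbb P$ and $Q$.

Under $Q$, given $Y_1,\dots,Y_t$, the variables $g_i'\nu$ are independent $N(\mu_{i,t},1-\lambda_{i,t})$, where $\lambda_{i,t}=\nu'M_{i,t}\nu$. The $\lambda_{i,t}$ are nondecreasing in $t$ and known at date $t-1$. At date $t$ only the pair with $i=i_t$ changes. The increment of $\mu_{i,t}$ is conditionally $N(0,\lambda_{i,t}-\lambda_{i,t-1})$.

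The law $\mathbb P$ is $Q$ conditioned on $g_i'\nu=0$ for all $i$. By Bayes' rule, the likelihood ratio of the observations through date $t$ is

$$\Lambda_t=\prod_if(\mu_{i,t},\lambda_{i,t}),\qquad f(\mu,\lambda)=(1-\lambda)^{-1/2}e^{-\mu^2/(2(1-\lambda))}.$$

Let $\tau$ be the last $t\in\{0,\dots,n\}$ with $\max_i\lambda_{i,t}\le\eta$. Because the $\lambda_{i,t}$ are predictable and nondecreasing, $\tau$ is a stopping time and $\mathcal E$ is determined by date $\tau$.

For $\lambda\le\eta$ and $Z\sim N(0,1)$, define

$$h(\mu,\lambda)=E\big[f(\mu+\sqrt{\eta-\lambda}\,Z,\eta)^2\big].$$

Gaussian convolution gives $Ef(\mu+\sqrt{\eta-\lambda}\,Z,\eta)=f(\mu,\lambda)$, so $h\ge f^2$. It also shows that $\prod_ih(\mu_{i,t},\lambda_{i,t})$, stopped at $\tau$, is a $Q$-martingale. Thus

$$E_Q\Lambda_\tau^2\le h(0,0)^D=(1-\eta^2)^{-D/2}.$$

Applying the Cauchy–Schwarz inequality to $\mathbb P(\mathcal E)=E_Q[\Lambda_\tau1_{\mathcal E}]$ completes the step.

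Together the two steps give

$$\mathbb P(\mathcal E)^2\le CD\exp(\eta^2Kd-\eta d/64)=CDe^{-\eta d/128}\to0.\qquad∎$$

*Proof of Theorem* 2.4. The upper bounds follow by averaging Theorem 3.1 over $t$, since $2\alpha/\beta<1$. There are three lower bounds to prove.

*The exponent $2s/(2s+k)$.* This is the classical argument. Take $T=0$, which satisfies all the assumptions, and $\theta^*=\delta\sum_{j\le d}\sigma_j\phi_j$ with $\delta=d^{-\alpha-1/2}$. Lemma B.2 applies with $\kappa=2n\delta^2$. Take $d=\lceil(Kn)^{1/(2\alpha+1)}\rceil$ with $K$ large, and use (b.1).

*The exponent $s/(2s+k)$.* Use Theorem 2.1(i) and (ii) with a small fixed $\eta$.

*The exponent $s/(s+k)$.* Choose $D=b^k$, with $b$ an integer, such that $16d\le D\le2^{k+4}d$. Divide $[0,1]\times[-1,1]^{k-1}$ into a grid of $D$ congruent boxes. Let $i(x)$ index the box containing $(|x_1|,x_2,\dots,x_k)$.

Let $J=\{d+1,\dots,2d\}$, and write $v=(\langle\phi_j,\theta\rangle)_{j\in J}$. With $z$ and $g_i$ as in Lemma B.3, define

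$$(A\theta)(x)=\sum_{j\notin J}\langle\phi_j,\theta\rangle\psi_{j+1}(x)+\frac{z'v}{\sqrt d}+\mathrm{sgn}(x_1)\,g_{i(x)}'v. \tag{b.5}$$

Put $\rho=(2d)^{-\alpha}/2$. Let $\theta^*$ have coefficient vector $\rho\sqrt d\,z/|z|^2$ on $J$, and zero coefficients elsewhere. Then $A\theta^*$ is the known constant function $\rho$.

Let $\mathcal G$ be the event that $d/2\le|z|^2\le2d$ and

$$|v|^2/4\le D^{-1}\sum_i(g_i'v)^2\le4|v|^2\qquad\text{for all }v\perp z.$$

By Appendix A, $\mathbb P(\mathcal G)\to1$. We check A.2, A.3, and A.5 on $\mathcal G$.

We have $\rho^2/2\le\|\theta^*\|^2\le2\rho^2$, so $\theta^*\in\Theta$. The three terms of (b.5) are orthogonal, so $\|\theta\|/2\le\|A\theta\|\le2\|\theta\|$. For $\theta\in\Theta$, the first term is uniformly bounded by (a.1). The other two are bounded by $C\sqrt d\,|v|\le Cd^{1/2-\alpha}\le C$.

For A.5, let $\theta\in\mathbb H_N$ and $m\ge2\cdot3^k$; smaller $m$ are covered by $\|A\|\le2$. The first two terms lie in $\mathbb H_{mN}$. The third vanishes if $N\le d$. If $N>d$, (a.2) bounds its component outside $\mathbb H_{mN}$ by $Cm^{-1/(2k)}\|\theta\|$.

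Now take $\epsilon$ from Lemma B.3 and $d=\lceil(5n/\epsilon)^{1/(2\alpha+2)}\rceil$. On $\mathcal G\cap\{R_n\le\rho^2/8\}$ we have

$$\sum_t|v_t|^2\le5n\rho^2\le\epsilon d^2.$$

As before, stop the rule so that the bound $\epsilon d^2$ always holds. After known terms are removed and a sign is changed, the prices are the observations $Y_t$ of Lemma B.3. The remaining information in the signals is independent randomness and can be included in the seed.

On the same event, $n^{-1}\sum v_t$ is within $\|\theta^*\|/2$ of the coefficient vector of $\theta^*$. Its direction $\hat v$ therefore satisfies $(\nu'\hat v)^2\ge3/4$. By Lemma B.3, the event has probability tending to zero, uniformly over rules. For large $n$,

$$E[R_n\mid\mathcal G]\ge\rho^2/16\ge cn^{-\alpha/(\alpha+1)}.\qquad∎$$

*Proof of Theorem* 3.1. Write $e=\theta^*-\bar\theta$ and $q=2^{-2\alpha-1}$. We show that in epoch $d$,

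$$E\|e_{\rm end}\|^2\le qE\|e_{\rm start}\|^2+Cd^{-2\alpha}. \tag{b.6}$$

The argument will also show that every belief used in the epoch has mean squared error at most $C(E\|e_{\rm start}\|^2+d^{-2\alpha})$. By induction over epochs, all these errors are then at most $Cd^{-2\alpha}$. Epoch $d$ ends by date $Cd^\beta$, so the theorem follows.

Conditionally on the past, a moment batch satisfies

$$E\hat M_D=P_DAe,\qquad E\|\hat M_D-P_DAe\|^2\le CD(1+\|e\|^2)/N. \tag{b.7}$$

*Rules* I–III. Here $\bar\theta\in\Theta\cap\mathbb H_d$. Also $\delta\zeta_t\in\Theta$ and $\|\delta\zeta_t\|=d^{-\alpha}$. By A.2, the fourth moment of $y_t$ given $X_t$, $\zeta_t$, and the past is bounded. We claim that, conditionally on the start of a step,

$$EG=P_dBe,\qquad E\|G\|^2\le C(\|e\|^2+d^{-2\alpha}), \tag{b.8}$$

where $B$ is $A$, $A^*P_{md}A$, and $A^*A$ for the three rules, respectively.

For Rule I, this is (b.7). For Rule II, given $\hat M_{md}$, the mean of $G$ is $P_dA^*\hat M_{md}$ and its variance is at most

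$$Cd\|\hat M_{md}\|^2/(\delta^2N)\le C\|\hat M_{md}\|^2.$$

Now apply (b.7). For Rule III, $E[y_t^2\mid\zeta_t]=1+\|Ae-\delta A\zeta_t\|^2$. The symmetry of $\zeta_t$ gives the stated mean, and the variance is at most $Cd/(\delta^2N)\le Cd^{-2\alpha}$.

For Rule II, choose $m$ so that $Lm^{-1/L}\le1/(2L)$. Then in all three cases

$$\|B\|\le L^2,\qquad\langle Bv,v\rangle\ge\|v\|^2/(4L^2)\quad(v\in\mathbb H_d).$$

Put $v=P_de$, so that $\|e-v\|\le d^{-\alpha}$. It follows that $\langle v,EG\rangle\ge c\|v\|^2-Cd^{-2\alpha}$.

The map $\Pi_d$ is nonexpansive and fixes $P_d\theta^*$. Hence the next value $v^+$ satisfies, for a small fixed $\gamma$,

$$E\|v^+\|^2\le E\|v-\gamma G\|^2\le(1-c\gamma)\|v\|^2+Cd^{-2\alpha}.$$

Choosing $\ell$ with $(1-c\gamma)^\ell\le q$ gives (b.6) and the bound within the epoch.

*Rule* IV. Choose $\tau$ with $Le^{-\tau/L}\le\sqrt q/8$. Comparison of power series gives

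$$\|(I-\tau A/\ell)^\ell-e^{-\tau A}\|\le e^{\tau L}-(1+\tau L/\ell)^\ell .$$

We can therefore fix $\ell$ and $\gamma=\tau/\ell$ so that $\|(I-\gamma A)^\ell\|\le\sqrt q/4$ throughout the class.

Let $e_i$ be the error after step $i$, and put $x_i=(E\|e_i\|^2)^{1/2}$. With $\xi_i$ the sampling error of the batch,

$$e_i=(I-\gamma A)e_{i-1}+\gamma(I-P_{m^id})Ae_{i-1}-\gamma\xi_i. \tag{b.9}$$

Write $C_m$ for constants that may also depend on $m$. Since $\|e_0\|\le2$, (b.7) and induction give $x_i\le C_m$ and $E\|\xi_i\|^2\le C_md^{-2\alpha}$. Consequently

$$x_i\le(1+\gamma L)^ix_0+C_md^{-\alpha}.$$

Before step $i$ the estimate lies in $\mathbb H_{m^{i-1}d}$. The component of $e_{i-1}$ outside this space thus has norm at most $d^{-\alpha}$. By A.5,

$$\|(I-P_{m^id})Ae_{i-1}\|\le Lm^{-1/L}\|e_{i-1}\|+Ld^{-\alpha}.$$

Iterating (b.9) yields

$$x_\ell\le(\sqrt q/4+Cm^{-1/L})x_0+C_md^{-\alpha},$$

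with $C$ independent of $m$. Fix $m$ so that the coefficient of $x_0$ is at most $\sqrt q/2$. The final projection increases the error by at most $2d^{-\alpha}$. Squaring gives (b.6). ∎

*Proof of Proposition* 4.1. Let $w$ take independent uniform signs on $n^3$ slabs of equal volume. With probability at least $1-1/n$, the first $n$ signals fall in distinct slabs. At a cost of $1/n$ in total variation, we may therefore replace the $w(X_t)$ by fresh signs.

Take $f=\delta\sum_{j\le d}\sigma_j\phi_j$, with $\delta=d^{-\alpha-1/2}$ and uniform signs $\sigma_j$. Stop the rule so that $\sum_{t\le n}\|\theta_t\|^2\le4nd^{-2\alpha}$. This changes nothing on the event $R_n\le d^{-2\alpha}/4$.

Subtracting the known vector $(\theta_{t,1},-\theta_{t,2})(X_t)$ from $p_t$ leaves

$$w(X_t)\mu_t+u_t,\qquad\mu_t=(\theta_{t,2},\,f-\theta_{t,1})(X_t).$$

Reversing $\sigma_j$ changes $\mu_t$ by at most $C\delta$. By Lemma B.1 and the chain rule, the resulting divergence is at most

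$$C\delta^2\sum_{t\le n}E(\|\theta_t-\theta^*\|^2+\delta^2)\le Cnd^{-4\alpha-1}.$$

Take $d=\lceil(Kn)^{1/(4\alpha+1)}\rceil$ with $K$ large. By Lemma B.2 and (b.1), $R_n>d^{-2\alpha}/4$ with probability at least $1/2$ for large $n$. ∎
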